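\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\eh}{\hat{\epsilon}}
\newcommand{\hrho}{\hat{\rho}}

\title{A Short Proof of Dimension-Insensitive Sample Complexity for
Stochastic First-Order Methods with Non-smooth Proximal Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie, Bi and Liu showed that a projected stochastic gradient method, equipped
with either a squared $\ell_1$-penalty or an $\ell_1$-ball constraint on its
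step, finds an $\epsilon$-stationary point of a smooth nonconvex problem from
$\sO((\log d)/\epsilon^4)$ samples with minibatches, and from
$\sO((\log d)^{2/3}/\epsilon^{10/3})$ samples with variance reduction. We give
a simpler proof. At a suitable test point, the subgradient inequality gives the
same estimate for both proximal terms. This estimate bounds the residual of each
iterate directly by the decrease of the objective plus an error, and it remains
to sum and complete a square. No subdifferential is computed, no multiplier is
introduced, and no rate is derived for the step lengths. The proof allows
constraints and inexact subproblem solutions, and it recovers all four original
theorems with their constants and parameter ranges.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the stochastic optimization problem
\begin{equation}\label{problem}
  \min_{x\in X}\quad f(x)=\E[F(x,\zeta)],
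\end{equation}
where $X\subseteq\R^d$ is nonempty, closed and convex, $f$ is smooth but need
not be convex, and $d\ge2$ may be very large. Let $\sN_X(x)$ be the normal cone
of $X$ at $x\in X$, and let $\delta_X$ be the indicator function of $X$.
Stationarity is measured by the residual
\begin{equation}\label{residual}
  r(x)\triangleq{\rm dist}_{\|\cdot\|_\infty}\bigl(0,\partial(f+\delta_X)(x)\bigr)
  =\inf\{\|\nabla f(x)+v\|_\infty \mid v\in\sN_X(x)\}.
\end{equation}

\begin{definition}
We call a random point $x\in X$ \emph{$\epsilon$-stationary} when
$\E[r(x)]\le\epsilon$.
\end{definition}

Euclidean complexity bounds for stochastic gradient methods, such as that of
\cite{GLZ}, are proportional to the total variance of the sampled gradient,
which is typically of order $d$. Mirror descent avoids this factor for other
measures of stationarity \cite{ZH,FH}. For the residual \eqref{residual}, Xie,
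Bi and Liu \cite{XBL} introduced the dimension-insensitive stochastic
first-order methods (DISFOMs). Under coordinatewise sub-Gaussian noise they
proved the sample complexities
\begin{equation}\label{rates}
  \sO\left(\frac{\Delta L\sigma_\infty^2\log d}{\epsilon^4}\right)
  \qquad\text{and}\qquad
  \sO\left(\frac{\Delta L(\sigma_\infty^2\log d)^{2/3}}{\epsilon^{10/3}}\right)
\end{equation}
for minibatch sampling and for variance reduction, respectively. Here $\Delta$
is the initial gap, $L$ the smoothness constant and $\sigma_\infty$ the noise
level of one coordinate. Each bound holds for two proximal terms, a squared
$\ell_1$-norm and the indicator of an $\ell_1$-ball, and the subproblems may be
solved inexactly.

The proof in \cite{XBL} owes its length to two features. (i) It describes the
subgradients of the proximal term, by Danskin's theorem for the squared norm and
by a multiplier with complementary slackness for the ball. (ii) It first
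establishes separate rates for the Euclidean step length and for either the
$\ell_1$ step length or the multiplier, and then inserts them into a bound on
the residual. This is carried out for each of the four combinations of proximal
term and estimator.

Later analyses concern related settings. The sequel \cite{XBL2} reaches the
order $\epsilon^{-3}$ under $\ell_1/\ell_\infty$ smoothness; it keeps the
subdifferential formula and assumes exact subproblem solutions. The work
\cite{STR} treats exact steepest descent steps in a general norm, without
constraints. Closest in spirit to our argument is Kovalev's analysis \cite{Kov}
of a method that exactly minimizes a linear model plus a convex regularizer over
a norm ball. Like the analyses of normalized steps in \cite{CM,Pet}, it
telescopes the residual itself, weighted by the radius of the ball. We borrow
that idea. Those results do not cover DISFOM, whose subproblem has a Euclidean
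quadratic term, is solved inexactly, and in the squared-norm case has no radius.

Our observation is that both proximal terms satisfy one inequality,
\eqref{common} below, which contains a radius and a penalty weight. For the
squared norm the weight is given and the radius is arbitrary. For the ball the
radius is given and the weight is arbitrary. Using this inequality at one test
point replaces (i) and lets us telescope the residual in both cases, which
removes (ii). The other ingredients are standard and are also present in
\cite{XBL}: the descent inequality, the optimality condition of the subproblem,
and variance bounds for the estimator. We use no result of \cite{XBL}.

Section~\ref{sec:prelim} lists the assumptions. Section~\ref{sec:method} recalls
the method and gives one lemma on the proximal term and one on the estimator.
Section~\ref{sec:analysis} proves the convergence theorem and deduces from it
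both \eqref{rates} and the explicit bounds of \cite[Theorems~1--4]{XBL}.
Section~\ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:prelim}

We work under the hypotheses of \cite{XBL}.

\begin{assumption}\label{ass:oracle}
Independent copies of $\zeta$ can be drawn, and $\nabla F(x,\zeta)$ can be
evaluated at any $x$.
\end{assumption}

\begin{assumption}\label{ass:subG}
For all $x\in X$, $t\in\R$ and $i=1,\dots,d$,
\[
  \E[\nabla F(x,\zeta)]=\nabla f(x),\qquad
  \E\bigl[\exp\bigl(t(\nabla_iF(x,\zeta)-\nabla_if(x))\bigr)\bigr]
  \le\exp(\sigma_\infty^2t^2/2).
\]
\end{assumption}

\begin{assumption}\label{ass:Lip}
$\|\nabla F(x,\zeta)-\nabla F(y,\zeta)\|\le L\|x-y\|$ for all $x,y\in X$ and all
$\zeta$.
\end{assumption}

\begin{assumption}\label{ass:lower}
There is a real number $\underline f$ with $f\ge\underline f$ on $X$.
\end{assumption}

Averaging over $\zeta$ shows that $\nabla f$ is $L$-Lipschitz on $X$, which
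gives the descent inequality
\begin{equation}\label{descent}
  f(y)\le f(x)+\nabla f(x)^T(y-x)+\frac L2\|y-x\|^2,\qquad x,y\in X.
\end{equation}

\paragraph{Notation.}
The Euclidean norm is written $\|\cdot\|$, so $\|\cdot\|_\infty\le\|\cdot\|$.
For iterates $x^k$ and gradient estimates $G^k$, the step and the error are
\[
  s^k\triangleq x^{k+1}-x^k,\qquad w^k\triangleq\nabla f(x^k)-G^k .
\]
We put $\Delta\triangleq\E[f(x^1)]-\underline f$, and take $\Delta$, $L$ and
$\sigma_\infty$ to be positive and finite.

\section{Dimension-insensitive stochastic first-order methods}\label{sec:method}

Given a convex function $\phi$, iteration $k$ of DISFOM approximately solves
\[
  \min_{x\in X}\quad \frac12\|x-(x^k-\eta G^k)\|^2+\phi(x-x^k).
\]
We use the notion of approximate solution from \cite{XBL}.

\begin{algo}[DISFOM \cite{XBL}]\label{alg}\leavevmode
\begin{description}
\item[Step 1.] Choose $x^1\in X$, an integer $K\ge1$, a stepsize $\eta>0$ and a
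tolerance $\eh\ge0$.
\item[Step 2.] For $k=1,\dots,K$, form $G^k$ and find $x^{k+1}\in X$ such that,
for some $\xi^{k+1}$, $\Gamma^{k+1}$ and $y^{k+1}$,
\begin{subequations}
\begin{gather}
  -(s^k+\eta G^k+\xi^{k+1}+\Gamma^{k+1})\in\sN_X(x^{k+1}),\label{opt1}\\
  \xi^{k+1}\in\partial\phi(y^{k+1}-x^k),\qquad
  \|\Gamma^{k+1}\|\le\eh,\qquad \|x^{k+1}-y^{k+1}\|_1\le\eh.\label{opt2}
\end{gather}
\end{subequations}
\item[Step 3.] Return $x^{Y+1}$, where $Y$ is uniform on $\{1,\dots,K\}$ and
independent of the run.
\end{description}
\end{algo}

\subsection{Choices of $\phi$}

Fix two numbers $\hrho>0$ and $\psi>\eh$. The proximal terms of \cite{XBL} are
\[
  \text{Case 1: }\ \phi(u)=\frac{\hrho}{2}\|u\|_1^2,\qquad\qquad
  \text{Case 2: }\ \phi(u)=
  \begin{cases}0&\text{if }\|u\|_1\le\psi,\\+\infty&\text{otherwise.}\end{cases}
\]
In each case the algorithm depends on only one of the two numbers, and
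\emph{the other may be chosen freely in the analysis}. All we need to know about
$\phi$ is that
\begin{equation}\label{common}
  \phi(p)-\phi(u)\le\frac{\hrho}{2}\bigl(\psi^2-\|u\|_1^2\bigr)
  \qquad\text{whenever }\|p\|_1\le\psi\text{ and }\phi(u)<\infty .
\end{equation}
In Case 1 this is immediate. In Case 2 the left side is zero and the right side
is nonnegative.

\begin{lemma}\label{lm:test}
If $\xi\in\partial\phi(u)$, $\|s-u\|_1\le\eh$ and $0<\theta\le\psi-\eh$, then
\[
  \theta\|\xi\|_\infty\le\xi^Ts+\frac{\hrho}{2}\bigl(\psi^2-\|u\|_1^2\bigr).
\]
\end{lemma}

\begin{proof}
Take a multiple $z$ of a coordinate vector with $\|z\|_1=\theta$ and
$\xi^Tz=\theta\|\xi\|_\infty$. The test point $p=z+u-s$ satisfies
$\|p\|_1\le\psi$, and
$\theta\|\xi\|_\infty-\xi^Ts=\xi^T(p-u)\le\phi(p)-\phi(u)$.
Now apply \eqref{common}.
\end{proof}

\subsection{Choices of $G^k$}

Split the iterations into epochs of length $q\ge1$, and let
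$n_k\triangleq\lfloor(k-1)/q\rfloor q+1$ be the first index of the epoch that
contains $k$. With batch sizes $m_1$ and $m$, and i.i.d.\ samples $\zeta_i^k$
independent of the past, set
\begin{equation}\label{estimator}
  G^k\triangleq
  \begin{cases}
    \frac1{m_1}\sum_{i=1}^{m_1}\nabla F(x^k,\zeta_i^k)&\text{if }k=n_k,\\[1mm]
    G^{n_k}+\frac1m\sum_{i=1}^{m}
    \bigl(\nabla F(x^k,\zeta_i^k)-\nabla F(x^{n_k},\zeta_i^k)\bigr)&\text{if }k\ne n_k.
  \end{cases}
\end{equation}
This is the \textbf{variance reduction} scheme used in \cite{XBL}, which goes
back to \cite{JZ}. \textbf{Minibatch} sampling with batch size $m_1$ is the case
$q=1$. Define
\[
  \nu\triangleq\sigma_\infty\sqrt{\frac{2\log(2d)}{m_1}},\qquad
  \beta\triangleq L\sqrt{\frac{q(q-1)}{2m}} .
\]

\begin{lemma}\label{lm:noise}
Under Assumptions~\ref{ass:oracle}--\ref{ass:Lip}, the error $w^k$ is square
integrable if $s^1,\dots,s^{k-1}$ are, and
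\[
  \sqrt{\E[\|w^Y\|_\infty^2]}\le\nu+\beta\sqrt{\E[\|s^Y\|^2]} .
\]
\end{lemma}

The argument is standard and is given in full in Appendix~\ref{app}.

\section{Convergence and complexity analysis}\label{sec:analysis}

From now on Assumptions~\ref{ass:oracle}--\ref{ass:lower} are in force, and
Algorithm~\ref{alg} is run with the estimator \eqref{estimator} and either
choice of $\phi$.

\subsection{Key lemma}

The following inequality holds on every sample path.

\begin{lemma}\label{lm:key}
Let $0<\theta\le\psi-\eh$. For every $k$,
\begin{equation}\label{key}
  \theta\,r(x^{k+1})\le f(x^k)-f(x^{k+1})+Q(\|w^k\|_\infty,\|s^k\|),
\end{equation}
where
\[
  Q(W,S)\triangleq\frac{\hrho\psi^2}{2\eta}+\frac{\theta\eh}{\eta}
  +(\theta+\eh)W+\frac{\eta}{2\hrho}W^2
  +\Bigl(\theta L+\frac{\theta+\eh}{\eta}\Bigr)S
  -\Bigl(\frac1\eta-\frac L2\Bigr)S^2 .
\]
\end{lemma}

\begin{proof}
Drop the indices on $s,w,\xi,\Gamma$, and write $u=y^{k+1}-x^k$,
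$W=\|w\|_\infty$ and $S=\|s\|$. By \eqref{opt1}, the vector
\[
  v\triangleq w-\nabla f(x^k)-(s+\xi+\Gamma)/\eta
\]
belongs to $\sN_X(x^{k+1})$. Using it in \eqref{residual} gives
\begin{equation}\label{step1}
  r(x^{k+1})\le\Bigl(L+\frac1\eta\Bigr)S+W+\frac{\eh}{\eta}+\frac{\|\xi\|_\infty}{\eta}.
\end{equation}
Since $x^k\in X$, we also have $v^Ts\ge0$. Together with \eqref{descent} this
gives
\begin{equation}\label{step2}
  \frac{\xi^Ts}{\eta}\le f(x^k)-f(x^{k+1})-\Bigl(\frac1\eta-\frac L2\Bigr)S^2
  +\frac{\eh}{\eta}S+w^Ts .
\end{equation}
By \eqref{opt2} we have $\|s-u\|_1\le\eh$, so
\begin{equation}\label{step3}
  w^Ts\le W(\|u\|_1+\eh)\le\frac{\hrho}{2\eta}\|u\|_1^2+\frac{\eta}{2\hrho}W^2+\eh W .
\end{equation}
Multiply \eqref{step1} by $\theta$, bound $\theta\|\xi\|_\infty$ by
Lemma~\ref{lm:test}, and insert \eqref{step2} and \eqref{step3}. The two terms
in $\|u\|_1^2$ cancel, and what remains is \eqref{key}.
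\end{proof}

\subsection{Analysis for both cases}

\begin{theorem}\label{thm}
Let $0<\theta\le\psi-\eh$, and define
\[
  \kappa\triangleq\frac1\eta-\frac L2-\frac{\eta\beta^2}{\hrho},\qquad
  b\triangleq\theta L+(\theta+\eh)\Bigl(\frac1\eta+\beta\Bigr).
\]
If $\kappa>0$, then in both Case 1 and Case 2,
\begin{equation}\label{main}
  \E[r(x^{Y+1})]\le\nu+\frac{\eh}{\eta}
  +\frac1\theta\left(\frac\Delta K+\frac{\hrho\psi^2}{2\eta}
  +\frac{\eta\nu^2}{\hrho}+\eh\nu+\frac{b^2}{4\kappa}\right).
\end{equation}
\end{theorem}

\begin{proof}
We first check that $S\triangleq\sqrt{\E[\|s^Y\|^2]}$ is finite. Sum \eqref{key}
up to index $k$, and use $r\ge0$, $f\ge\underline f$ and $1/\eta>L/2$. This
gives $\|s^k\|^2\le C\bigl(1+f(x^1)-\underline f+\sum_{j\le k}\|w^j\|_\infty^2\bigr)$
with a deterministic $C$. By Lemma~\ref{lm:noise} and induction on $k$, every
$s^k$ is square integrable.

Now average \eqref{key} over $k=1,\dots,K$ and take expectations. The linear
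coefficients of $Q$ are nonnegative and $Q$ increases with $W\ge0$. Hence
Jensen's inequality, Lemma~\ref{lm:noise} and
$(\nu+\beta S)^2\le2\nu^2+2\beta^2S^2$ give
\begin{align*}
  \theta\,\E[r(x^{Y+1})]&\le\frac\Delta K+Q(\nu+\beta S,S)\\
  &\le\frac\Delta K+\frac{\hrho\psi^2}{2\eta}+\frac{\theta\eh}{\eta}
  +(\theta+\eh)\nu+\frac{\eta\nu^2}{\hrho}+bS-\kappa S^2 .
\end{align*}
Whatever the value of $S$, we have $bS-\kappa S^2\le b^2/(4\kappa)$. Division by
$\theta$ yields \eqref{main}.
\end{proof}

The complexities \eqref{rates} follow by substitution.

\begin{corollary}\label{cor:rates}
Given $\epsilon>0$, let
\[
  \eta=\frac1L,\quad K=\left\lceil\frac{\Delta L}{\epsilon^2}\right\rceil,\quad
  m_1=\left\lceil\frac{2\sigma_\infty^2\log(2d)}{\epsilon^2}\right\rceil,\quad
  \eh=\frac\epsilon L,\quad \psi=\frac{2\epsilon}{L},
\]
and use either
\begin{enumerate}
\item[(a)] minibatches, with $q=1$ and any $\hrho>0$; or
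\item[(b)] variance reduction, with $q=\lceil m_1^{1/3}\rceil$, $m=q^2$ and any
$\hrho\ge2$.
\end{enumerate}
Then $\E[r(x^{Y+1})]\le(24+2\hrho+1/\hrho)\epsilon$, where in Case 2 one may
take $\hrho=2$. The number of samples is $Km_1$ in (a) and at most $2Kq^2+m_1$
in (b). For small $\epsilon$ these are of the orders in \eqref{rates}.
\end{corollary}

\begin{proof}
In both settings $\nu\le\epsilon$, $\beta\le L/\sqrt2$ and $\kappa\ge L/4$. Take
$\theta=\epsilon/L$, so that $b^2\le(3+\sqrt2)^2\epsilon^2\le20\epsilon^2$. Term
by term, the right side of \eqref{main} is at most
$(1+1+1+2\hrho+1/\hrho+1+20)\epsilon$. In (b) we have $m_1\le q^3$, so the
number of samples is at most $Km+\lceil K/q\rceil m_1\le2Kq^2+m_1$. This is at
most $3Kq^2$ once $q\le K$, which holds for small $\epsilon$.
\end{proof}

\begin{remark}
Smallness of $\epsilon$ serves only to absorb the rounding and the cost $m_1$ of
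the first batch; it is implicit in \cite{XBL} as well. For Case 1 with variance
reduction, \cite[Corollary~2]{XBL} takes $\hrho=128$.
\end{remark}

\subsection{Recovery of the original bounds}

The proof of \eqref{rates} is now complete. Theorems~1--4 of \cite{XBL} also
give explicit bounds for general stepsizes, tolerances and batch sizes, stated
with three auxiliary parameters $\gamma,\tau,t$. We check that these bounds are
relaxations of \eqref{main}.

As in \cite[Lemma~5 and Remark~2]{XBL}, let $c$ satisfy $c\log d\ge6\log(2d)$.
Put
\[
  (\bar\nu^2,\bar\beta^2)\triangleq
  \begin{cases}
    \bigl(c(\log d)\sigma_\infty^2/m_1,\ 0\bigr)&\text{for minibatches},\\[1mm]
    \bigl(2c(\log d)\sigma_\infty^2/m_1,\ 8L^2q^2/m\bigr)&\text{for variance reduction}.
  \end{cases}
\]
With these two choices, the Case 1 part of the next statement is
\cite[Theorems~1 and~2]{XBL}, and the Case 2 part is
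\cite[Theorems~3 and~4]{XBL}.

\begin{corollary}\label{cor:original}
For $\gamma,\tau,t>0$, define $\ell\triangleq L+1/\eta+\bar\beta$ and
\[
  \bar\kappa\triangleq\frac1\eta-\frac L2-\frac{\gamma}{2\eta}-\frac{\tau+t}{2}\bar\beta^2,
  \qquad
  A_0\triangleq\frac\Delta K+\frac{\tau+t}{2}\bar\nu^2
  +\Bigl(\frac1{2\tau}+\frac1{2\eta\gamma}\Bigr)\eh^2 .
\]
If $\bar\kappa>0$, then
$\E[r(x^{Y+1})]\le\bar\nu+\eh/\eta+\ell\sqrt{A/\bar\kappa}+R$, where
\begin{align*}
  A&=A_0+2\hrho\eh^2/\eta, & R&=\sqrt{8\hrho A/\eta} &&\text{in Case 1 with }t=2\eta/\hrho,\\
  A&=A_0+\psi^2/(2t), & R&=A/(\psi-\eh) &&\text{in Case 2 with }\psi>\eh .
\end{align*}
\end{corollary}

\begin{proof}
Choose the free number as $\psi=\theta+\eh$ in Case 1 and as $\hrho=\eta/t$ in
Case 2. In both cases $\eta/\hrho\le t$, $2\nu^2\le\bar\nu^2$ and
$2\beta^2\le\bar\beta^2$. Therefore
\[
  \kappa\ge\bar\kappa+\frac{\gamma}{2\eta}+\tau\beta^2>0,\qquad
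  b\le\theta\ell+\frac{\eh}{\eta}+\eh\beta .
\]
The Cauchy--Schwarz and Young inequalities then give
\[
  \frac{b^2}{4\kappa}\le\frac{\theta^2\ell^2}{4\bar\kappa}
  +\frac{\eh^2}{2\eta\gamma}+\frac{\eh^2}{4\tau},\qquad
  \frac{\eta\nu^2}{\hrho}+\eh\nu\le(\tau+t)\nu^2+\frac{\eh^2}{4\tau},
\]
so \eqref{main} implies
\[
  \E[r(x^{Y+1})]-\bar\nu-\frac{\eh}{\eta}
  \le\frac1\theta\Bigl(A_0+\frac{\hrho\psi^2}{2\eta}\Bigr)+\frac{\theta\ell^2}{4\bar\kappa}.
\]
In Case 1, $\psi^2\le2\theta^2+2\eh^2$ bounds the right side by
$A/\theta+\theta\bigl(\ell^2/(4\bar\kappa)+\hrho/\eta\bigr)$. Its minimum over
$\theta>0$ is $\sqrt{\ell^2A/\bar\kappa+4\hrho A/\eta}\le\ell\sqrt{A/\bar\kappa}+R$.
In Case 2 the right side equals $A/\theta+\theta\ell^2/(4\bar\kappa)$, which is
at most $\ell\sqrt{A/\bar\kappa}+R$ at
$\theta=\min\{\psi-\eh,\ 2\sqrt{\bar\kappa A}/\ell\}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

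The convergence guarantees of \cite{XBL} all follow from the pathwise inequality
\eqref{key}. The proximal term enters only through \eqref{common}, and the
sampling only through Lemma~\ref{lm:noise}. In particular, Theorem~\ref{thm}
holds with the same proof for every convex $\phi$ that satisfies \eqref{common},
for example the sum of the two proximal terms considered here.

\appendix
\section{Proof of Lemma~\ref{lm:noise}}\label{app}

The first part is the sub-Gaussian maximal inequality, proved with the $\cosh$
device used in \cite{DGVW}. The second is the usual variance estimate for
\eqref{estimator}; compare \cite{Red} and \cite[Lemma~6]{XBL}.

\begin{proof}
Suppose first that $k=n_k$. Conditioning on $x^k$ and using
Assumption~\ref{ass:subG}, we get
$\E[\exp(tw_i^k)]\le\exp(\sigma_\infty^2t^2/(2m_1))$ for all $i$ and $t$. In
particular $M\triangleq\sqrt{\E[\|w^k\|_\infty^2]}$ is finite. The function
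$a\mapsto\cosh(t\sqrt a)$ is convex on $[0,\infty)$, because it is a power
series with nonnegative coefficients. By Jensen's inequality,
\[
  \tfrac12\exp(tM)\le\cosh(tM)\le\E[\cosh(t\|w^k\|_\infty)]
  \le\sum_{i=1}^d\E[\cosh(tw_i^k)]
  \le d\exp\Bigl(\frac{\sigma_\infty^2t^2}{2m_1}\Bigr).
\]
The choice $t=m_1M/\sigma_\infty^2$ gives $M\le\nu$.

Suppose next that $k\ne n_k$. Given the past, $w^k-w^{n_k}$ is the centered
average of $m$ i.i.d.\ vectors, each of norm at most $L\|x^k-x^{n_k}\|$ by
Assumption~\ref{ass:Lip}. Therefore
\[
  \E[\|w^k-w^{n_k}\|^2]\le\frac{L^2}{m}\E[\|x^k-x^{n_k}\|^2]
  \le\frac{L^2}{m}(k-n_k)\sum_{j=n_k}^{k-1}\E[\|s^j\|^2].
\]
This proves the claim on integrability. When we sum over $k\le K$, each
$\E[\|s^j\|^2]$ receives a total weight of at most
$(1+\dots+(q-1))L^2/m=\beta^2$. Hence
$\E[\|w^Y-w^{n_Y}\|_\infty^2]\le\beta^2\,\E[\|s^Y\|^2]$. Since
$\E[\|w^{n_Y}\|_\infty^2]\le\nu^2$ by the first part, Minkowski's inequality
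completes the proof.
\end{proof}

\end{document}
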